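# When does EM find the regimes? Identical and random starts in large two-regime Markov-switching vector auto-regressive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the unpenalized expectation-maximization (EM) algorithm for a two-regime Gaussian Markov-switching vector autoregression with $d$ series and $n$ observations. All parameters are unknown. We assume uniform stability, well-conditioned noise, bounded intercepts and transition probabilities bounded away from zero.

Suppose that the regimes differ enough in Frobenius norm and that past regimes have a weak effect on the contrast between them. We show that EM, started with both regimes equal, then recovers the whole regime path in $O(\log n)$ iterations with high probability. The only source of asymmetry is that the likelihood conditions on the initial state. The result allows $d$ of order $n/\log^6 n$, and hence nearly $n^2$ parameters.

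Random starting labels also succeed under these conditions when the squared Frobenius difference is of order $d$ and $d\lesssim\sqrt n/\log^2 n$. In contrast, suppose that $\sqrt n\log^3 n\le d\le cn$ and that the autoregressive matrices have a small mean squared difference per row. Then almost every one of the $2^n$ labellings carries its own strict local maximum of the likelihood, and EM returns the labels it was given.

*Keywords:* EM algorithm, global convergence, initialization, multivariate time series.

## 1 Introduction

Markov regime-switching vector auto-regressive (MSVAR) models are usually fitted by the EM algorithm (Hamilton, 1990; Krolzig, 1997). Their number of parameters $K$ grows like the square of the number of series $d$, so it soon exceeds the sample size $n$. Asymptotic theory describes a good local maximizer of the likelihood. It does not say whether the algorithm finds that maximizer.

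This gap is visible in Chavez-Martinez, Agarwal, Khalili and Ahmed (2023). They prove that a consistent sparse local maximizer exists in fixed dimension, and they fit models with $K=30302$ and $n=600$. Their initialization (their Section A1.4) gives every regime the same least-squares fit and uses a symmetric transition matrix. The usual advice is to avoid identical regimes, since a fully symmetric start never separates them (Balenzuela et al., 2020). However, their likelihood conditions on the initial state. That convention is asymptotically irrelevant for the estimator, but it perturbs the weights of the first few observations. We show that this perturbation can be enough to find all the regime dates.

Existing guarantees for EM in hidden Markov and MSVAR models require a start near the truth (Yang et al., 2017; Li et al., 2022). The high-dimensional theory of Maung (2021) assumes local concavity. Global results are available for independent observations from two-component location mixtures or mixed regressions with known noise covariance (Xu et al., 2016; Daskalakis et al., 2017; Kwon et al., 2019; Wu and Zhou, 2021).

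On the negative side, Jin et al. (2016) construct bad population maxima for mixtures with at least three components. Silva-Sánchez and Lederman (2025) and Lederman et al. (2026) show that almost all partitions are fixed points of Lloyd's $k$-means algorithm when $d\gtrsim n^3$ and the noise is large. The cause is the influence of each point on its own centroid. The first of these papers leaves EM for future work.

In this work, we analyze the exact, unpenalized EM iteration for two regimes. Intercepts, AR matrices, covariances and transition probabilities are all updated, and every iteration uses the same sample. We assume a uniformly stable, well-conditioned model with bounded intercepts and transition probabilities bounded away from zero. The recovery results also need a weak effect of past regimes on the contrast between the regimes. The failure result needs a small mean squared row difference between the AR matrices. Both conditions hold, for example, for every Gaussian hidden Markov model. When the squared Frobenius distance between the regimes is of order $d$, the results are as follows.

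| Dimension | Identical regimes | Random labels |
|---|---|---|
| $C\log^6n\le d\le c\sqrt n/\log^2n$ | exact recovery | exact recovery |
| $\sqrt n\log^3n\le d\le cn/\log^6n$ | exact recovery | starting labels returned |

Random labels therefore stop working when $K$ passes $n$, up to logarithmic factors. Beyond that point the likelihood has at least $(1-o(1))2^n$ strict local maxima, and the start with identical regimes still finds the right one. To our knowledge, this is the first global convergence theorem for EM in a switching autoregression with unknown coefficient and covariance matrices.

We use three ideas from earlier work. EM acts like a power iteration near a symmetric point (Wu and Zhou, 2021). Exponential-family mixtures have a Bregman geometry (Banerjee et al., 2005). Quadratic kernels reveal covariance differences in high dimension (Couillet and Benaych-Georges, 2016). The failure result rests on the self-influence mechanism described above.

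Section 2 gives the model and Section 3 the algorithm. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplement.

## 2 Two-regime Markov-switching vector auto-regressives

Let $\{S_t\}$ be a stationary Markov chain on $\{0,1\}$, independent of i.i.d. vectors $e_t\sim\mathcal N(0,I_d)$. Fix $p\ge0$ and put $x_t=(1,Y_{t-1}^\top,\dots,Y_{t-p}^\top)^\top$. We observe $Y_{1-p},\dots,Y_n$, with $n\ge3$, from the stationary solution of

$$
Y_t=\Phi^{(S_t)}x_t+(\Sigma^{(S_t)})^{1/2}e_t,\qquad \Phi^{(m)}=[\nu^{(m)},A^{(m)}],\quad A^{(m)}=[A_1^{(m)},\dots,A_p^{(m)}]. \tag{1}
$$

The model has $K=2\{d+pd^2+d(d+1)/2\}+2$ parameters. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

**Conditional likelihood:** A candidate $\theta$ consists of a positive transition matrix $P=(\alpha_{ij})$ and, for each regime, a coefficient matrix and a positive definite covariance. Let $\phi_{t,m}(\theta)$ be the Gaussian density of $Y_t$ given $x_t$ in regime $m$. The conditional log-likelihood is

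$$
l_n(\theta)=\log\sum_{\xi\in\{0,1\}^n}\prod_{t=1}^n\alpha_{\xi_{t-1}\xi_t}\phi_{t,\xi_t}(\theta),\qquad \xi_0=1 .
$$

The value $\xi_0=1$ is a convention and need not equal $S_0$. The symbols in (1) always denote true values.

**Separation:** Let $\Gamma(s)$ be the covariance of $(Y_{t-1},\dots,Y_{t-p})$ given the regime history $s=(S_{t-1},S_{t-2},\dots)$. Let $\Gamma^{(m)}$ be its value for the constant history $m$. Define

$$
\Delta=\|A^{(1)}-A^{(0)}\|_F^2+\|\Sigma^{(1)}-\Sigma^{(0)}\|_F^2,\qquad
\eta=\sup_{s,s'}\big\|(A^{(1)}-A^{(0)})(\Gamma(s)-\Gamma(s'))\big\|_F,
$$

with $\eta=0$ if $p=0$. The quantity $\Delta$ measures the contrast between the regimes. The quantity $\eta$ measures how much that contrast depends on past regimes.

## 3 The EM algorithm

**E-step:** Put $h_t=\log\{\phi_{t,1}(\theta)/\phi_{t,0}(\theta)\}$. The smoothing distribution is

$$
Q_{P,h}(\xi)\propto\prod_{t=1}^n\alpha_{\xi_{t-1}\xi_t}e^{h_t\xi_t},\qquad \xi_0=1 .
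$$

The forward-backward recursion computes

$$
w_t=Q_{P,h}(\xi_t=1),\qquad f_{ij}=\frac1n\sum_{t=1}^nQ_{P,h}(\xi_{t-1}=i,\xi_t=j).
$$

**M-step:** The update $\mathcal M(w,f)$ sets $\alpha_{ij}=f_{ij}/(f_{i0}+f_{i1})$. Regime 1 receives the least-squares coefficients and residual covariance with weights $w_t$. Regime 0 receives those with weights $1-w_t$.

The E-step at $\theta^k$ gives $(w^k,f^k)$, and $\theta^{k+1}=\mathcal M(w^k,f^k)$. For a labelling $\sigma\in\{0,1\}^n$, let $f(\sigma)$ be the pair frequencies of $(1,\sigma_1,\dots,\sigma_n)$, and put $\mathcal M(\sigma)=\mathcal M(\sigma,f(\sigma))$. With $S=(S_1,\dots,S_n)$, the value $\mathcal M(S)$ is the estimator available when the regimes are observed.

**Initialization:** We compare two starts.

- *Identical regimes* (Chavez-Martinez et al., 2023). The two regimes of $\theta^0$ are equal, and $\alpha_{00}=\alpha_{11}=\frac12+\delta$ with $\delta\in(0,\frac12)$. Then $w_t^0=\{1+(2\delta)^t\}/2$, whatever the common regime parameters are.
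- *Random labels.* Draw $\sigma$ uniformly from $\{0,1\}^n$, independently of the data, and put $(w^0,f^0)=(\sigma,f(\sigma))$.

## 4 Theoretical results

Fix $\kappa\in(0,\frac12)$. Let $\mathbf A^{(m)}$ be the companion matrix of regime $m$.

**Assumption 1.** For all $k$ and all $m_1,\dots,m_k$, we have $\|\mathbf A^{(m_1)}\cdots\mathbf A^{(m_k)}\|\le\kappa^{-1}(1-\kappa)^k$. Moreover, $\kappa I\preceq\Sigma^{(m)}\preceq\kappa^{-1}I$, $|\nu^{(m)}|\le\kappa^{-1}$, and all true transition probabilities are at least $\kappa$.

**Assumption 2.** $\eta\le\varepsilon\sqrt\Delta$.

**Assumption 3.** $\Delta\ge\varepsilon^{-1}d\,(1/d+d/n)^{1/3}\log^2n$.

Here $\varepsilon$ is a small constant that does not depend on $n$ or $d$. Assumption 1 implies $\Delta\le Cd$. Since EM is translation equivariant, the intercept bound is needed only after a common centering. Assumption 3 allows the contrast per coordinate, $\Delta/d$, to tend to zero. The next result gives ways to check Assumption 2.

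**Proposition 1.** *Under Assumption 1, there is $C=C(p,\kappa)$ such that*

$$
\eta\le C\|A^{(1)}-A^{(0)}\|_F\min\Big\{\|\Gamma^{(1)}-\Gamma^{(0)}\|,\ \|A^{(1)}-A^{(0)}\|+\|\Sigma^{(1)}-\Sigma^{(0)}\|\Big\}.
$$

*For $p=1$, call $j$ free if row $j$ of each of $A^{(0)}$, $A^{(1)}$ and $\Sigma^{(1)}-\Sigma^{(0)}$ vanishes. Then $\eta$ is at most $C$ times the Frobenius norm of the non-free columns of $A^{(1)}-A^{(0)}$.*

Assumption 2 therefore holds in each of the following cases:

- the AR matrices are common and the covariances differ;
- the AR matrices differ, but the regimes have the same stationary covariance $\Gamma^{(m)}$;
- the AR and covariance differences are at most a small constant in operator norm;
- the model is sparse, $p=1$, and nearly all of the AR difference lies in free columns.

We say that EM *recovers the regimes*, with constants $c,C$, if $\theta^k$ converges to a strict local maximizer of $l_n$ and, for $\sigma=S$ or $\sigma=1-S$,

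$$
\max_t|w_t^k-\sigma_t|\le e^{-c\Delta},\qquad \max_j|\theta_j^{k+1}-\mathcal M(\sigma)_j|\le e^{-c\Delta}\qquad\text{for all }k\ge C\log n .
$$

**Theorem 1.** *Fix $p,\kappa,\delta$ and $\zeta\in(0,1)$. There are $\varepsilon,c,C>0$, depending only on these, with the following property. Under Assumptions 1–3, EM started from identical regimes recovers the regimes with probability at least $1-\zeta$. If $\delta\le\kappa/8$, the probability is at least $1-1/n$, with constants depending only on $p,\kappa,\delta$.*

**Theorem 2.** *Fix $p,\kappa$ and $\zeta\in(0,1)$. There are $\varepsilon,c,C>0$, depending only on these, with the following property. If Assumptions 1–3 hold and*

$$
\Delta\ge\varepsilon^{-1}d^2n^{-1/2}\log^2n, \tag{2}
$$

*then EM started from random labels recovers the regimes with probability at least $1-\zeta$.*

**Theorem 3.** *There are $\varepsilon,c>0$, depending only on $p,\kappa$, with the following property. Suppose that Assumption 1 holds and that*

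$$
\|A^{(1)}-A^{(0)}\|_F^2\le\varepsilon d,\qquad \sqrt n\log^3n\le d\le\varepsilon n .
$$

*With probability at least $1-1/n$, all but a fraction $\exp\{-cd^2/(n\log^4n)\}$ of the labellings $\sigma\in\{0,1\}^n$ satisfy the following.*

*(i) EM started from $\sigma$ converges to a strict local maximizer $\theta_\sigma$ of $l_n$.*

*(ii) The smoothed probabilities at $\theta_\sigma$ satisfy $\max_t|w_t-\sigma_t|\le e^{-cd^2/n}$. Distinct labellings thus give distinct maximizers.*

*(iii) The covariance eigenvalues of $\theta_\sigma$ lie in $[c,1/c]$, and its transition probabilities are at least $c$.*

By part (iii), these maxima are not the familiar solutions with a nearly singular covariance, and a small variance floor does not remove them. By a union bound, any number $o(\exp\{cd^2/(n\log^4n)\})$ of random-label restarts all return their starting labels with probability tending to one. This covers every polynomial number of restarts.

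Theorem 1 also has a consequence for sparse estimation. After $C\log n$ iterations, round the weights and apply the penalized M-step of Chavez-Martinez et al. (2023). With the stated probability, the input weights are exactly the true regime indicators, up to relabelling. The result is then the penalized estimate for observed regimes.

## 5 Conclusion

In the models covered by all three theorems, with $\Delta$ of order $d$, random labels succeed when $K$ is somewhat smaller than $n$ and fail when it is somewhat larger. Identical regimes succeed on both sides of this threshold.

The restriction to two regimes is inherent in this start. With more regimes, the iteration is invariant under permutations of all labels other than $\xi_0$, so those regimes stay identical in exact arithmetic.

Our results do not cover penalization inside the iterations or intercept differences that grow with $d$. The simulations of Chavez-Martinez et al. (2023) have both features. We do not claim that Assumption 2 is necessary or that the exponent in Assumption 3 is optimal.

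## References

Balenzuela, M. P., Wills, A. G., Renton, C., and Ninness, B. (2020). A variational expectation-maximisation algorithm for learning jump Markov linear systems. arXiv:2004.08564.

Banerjee, A., Merugu, S., Dhillon, I. S., and Ghosh, J. (2005). Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6.

Chavez-Martinez, G., Agarwal, A., Khalili, A., and Ahmed, S. E. (2023). Penalized estimation of sparse Markov regime-switching vector auto-regressive models. *Technometrics*. DOI: 10.1080/00401706.2023.2201336.

Couillet, R. and Benaych-Georges, F. (2016). Kernel spectral clustering of large dimensional data. *Electronic Journal of Statistics*, 10.

Daskalakis, C., Tzamos, C., and Zampetakis, M. (2017). Ten steps of EM suffice for mixtures of two Gaussians. *COLT*.

Glynn, P. W. and Ormoneit, D. (2002). Hoeffding's inequality for uniformly ergodic Markov chains. *Statistics & Probability Letters*, 56.

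Hamilton, J. D. (1990). Analysis of time series subject to changes in regime. *Journal of Econometrics*, 45.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J., and Jordan, M. (2016). Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. *NeurIPS*.

Krolzig, H.-M. (1997). *Markov-Switching Vector Autoregressions*. Springer.

Kwon, J., Qian, W., Caramanis, C., Chen, Y., and Davis, D. (2019). Global convergence of the EM algorithm for mixtures of two component linear regression. *COLT*.

Lederman, R. R., Silva-Sánchez, D., Chen, Z., Mordant, G., Balanov, A., and Bendory, T. (2026). The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.

Li, X., Safikhani, A., and Shojaie, A. (2022). Estimation of high-dimensional Markov-switching VAR models with an approximate EM algorithm. arXiv:2210.07456.

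Maung, K. (2021). Estimating high-dimensional Markov-switching VARs. arXiv:2107.12552.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18.

Silva-Sánchez, D. and Lederman, R. R. (2025). An observation on Lloyd's k-means algorithm in high dimensions. arXiv:2506.14952.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

Wu, Y. and Zhou, H. H. (2021). Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Mathematical Statistics and Learning*, 4.

Xu, J., Hsu, D., and Maleki, A. (2016). Global analysis of expectation maximization for mixtures of two Gaussians. *NeurIPS*.

Yang, F., Balakrishnan, S., and Wainwright, M. J. (2017). Statistical and computational guarantees for the Baum–Welch algorithm. *Journal of Machine Learning Research*, 18.

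# Supplement

Assumption 1 holds throughout. The constants in $c,C,\lesssim,\asymp,O(\cdot)$ depend only on the quantities fixed in the theorem being proved. They do not depend on $\varepsilon$, which we take sufficiently small. Put

$$
\ell=\log n,\qquad \vartheta=\sqrt{d/n},\qquad \gamma=(1+d^2/n)\ell^2 .
$$

In each theorem, small $\varepsilon$ forces $n$ to be large, $\vartheta$ to be small and $d\ge10\ell$. Assumption 3 says that $\Delta^3\ge\varepsilon^{-3}d^2\gamma\ell^4$. Together with $\Delta\lesssim d$, it gives

$$
\ell^2\le\gamma\lesssim\varepsilon^3\Delta,\qquad \ell d\sqrt\gamma\le\varepsilon\Delta^{3/2},\qquad \ell d\vartheta\le\varepsilon\Delta . \tag{A1}
$$

A bar denotes an average over $t=1,\dots,n$. For sequences indexed by $t$, the inner product and norms are **normalized**:

$$
(v,v')=n^{-1}\sum_tv_tv_t',\qquad \|v\|_j^j=n^{-1}\sum_t|v_t|^j .
$$

For matrices, $\langle B,B'\rangle=\operatorname{tr}(B^\top B')$. A symmetric matrix is *well conditioned* if its eigenvalues lie in $[c,C]$. Except in statements about the chain itself, probabilities and expectations are conditional on the whole regime path.

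## A1 Details of the iteration

### A1.1 Moments and concentration

We use the following standard results.

**Proposition 2.** *Let $\mathsf z$ be a centered Gaussian vector with covariance of norm at most 1.*

*(i) A 1-Lipschitz function of $\mathsf z$ is within $\sqrt{2x}$ of its mean with probability at least $1-2e^{-x}$.*

*(ii) (Rudelson and Vershynin, 2013) With the same probability, $\mathsf z^\top B\mathsf z$ is within $C(\|B\|_F\sqrt x+\|B\|x)$ of its mean.*

*(iii) (Tropp, 2012) Let $X_i$ be independent positive semidefinite $k\times k$ matrices with $\|X_i\|\le R$. Then $\mathbb P(\|\sum X_i\|\ge x)\le k2^{-x/R}$ whenever $x\ge2e\|\sum\mathbb EX_i\|$.*

Put $D=\Phi^{(1)}-\Phi^{(0)}$ and $q=1+(p+1)d$, and define

$$
z_t=\begin{pmatrix}x_t\\ Y_t-\Phi^{(0)}x_t\end{pmatrix}=\begin{pmatrix}x_t\\ S_tDx_t+(\Sigma^{(S_t)})^{1/2}e_t\end{pmatrix}\in\mathbb R^q .
$$

The two blocks are indexed by $x$ and $y$. Let

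$$
Z_t=z_tz_t^\top,\quad N_t=Z_t-\mathbb EZ_t,\quad \widehat G=\bar Z,\quad G^\star=\mathbb E\widehat G,\quad \mathcal N(B)=(\langle B,N_t\rangle)_{t\le n}.
$$

**Lemma 1.** *We have $z_t=\mu_t+\sum_{j\ge0}\Psi_{t,j}e_{t-j}$ with $|\mu_t|\le C$ and $\|\Psi_{t,j}\|\le Ce^{-cj}$. Hence $\|\operatorname{Cov}(z_s,z_t)\|\le Ce^{-c|t-s|}$, and the stacked vector $(z_t)_{t\le n}$ has covariance of bounded norm. Each $\mathbb EZ_t$ is well conditioned.*

*Proof.* Iterating the companion form gives the representation and all the upper bounds.

For the lower bound, condition on the observations before time $t-p$. An affine map with bounded linear part sends $(Y_{t-p},\dots,Y_t)$ to its independent noise terms. The covariance of this vector is therefore at least $cI$. Its mean is bounded, so the second moment matrix of $(1,Y_{t-p},\dots,Y_t)$ is also at least $cI$. Finally, $z_t$ is the image of the latter vector under a map with bounded inverse. ∎

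*Proof of Proposition 1.* Let $\Gamma_t$ be the covariance of the lag vector at time $t$, and put

$$
\Lambda=\mathbf A^{(1)}\Gamma^{(0)}\mathbf A^{(1)\top}+\operatorname{diag}(\Sigma^{(1)},0)-\Gamma^{(0)} .
$$

Then

$$
\Gamma_{t+1}-\Gamma^{(0)}=\mathbf A^{(S_t)}(\Gamma_t-\Gamma^{(0)})\mathbf A^{(S_t)\top}+S_t\Lambda .
$$

By stability, $\Gamma_t-\Gamma^{(0)}$ is at most $C$ times $\Lambda$ in both the operator and the Frobenius norm. The Lyapunov equation of regime 1 gives $\|\Lambda\|\lesssim\|\Gamma^{(1)}-\Gamma^{(0)}\|$. That of regime 0 bounds $\Lambda$, in either norm, by $C$ times the sum of the norms of $A^{(1)}-A^{(0)}$ and $\Sigma^{(1)}-\Sigma^{(0)}$. This proves the first claim, and also

$$
\|\Gamma_t-\Gamma^{(0)}\|_F\lesssim\sqrt\Delta . \tag{A2}
$$

If $j$ is free, row $j$ of $\Gamma(s)$ equals row $j$ of $\Sigma^{(0)}$ for every $s$. This proves the second claim. ∎

For a constant $b\ge1$, let

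$$
\mathcal G=\Big\{n^{-1}\sum_t\omega_tZ_t:\ \omega\in[0,b]^n,\ \bar\omega=1\Big\}.
$$

**Lemma 2.** *(i) For fixed $v\in[-1,1]^n$, we have $\|n^{-1}\sum v_tN_t\|\lesssim\vartheta$ with probability at least $1-2e^{-d}$.*

*Each of the following holds with probability at least $1-n^{-9}$.*

*(ii) For fixed $B,s,t$, we have $|z_s^\top Bz_t-\mathbb Ez_s^\top Bz_t|\lesssim\ell\|B\|_F$.*

*(iii) We have $\max_t|z_t|^2\lesssim d$. For every symmetric $B$, the sequence $(\langle B,Z_t\rangle)_t$ can be written as $v'+v''$ with $\|v'\|_\infty\lesssim\ell\|B\|_*$ and $\|v''\|_1\lesssim(d/n)\|B\|_*$.*

*(iv) For all $B$ and $v$, we have $\|\mathcal N(B)\|_2\lesssim\sqrt\gamma\|B\|_F$ and $\|n^{-1}\sum v_tN_t\|_F\lesssim\sqrt\gamma\|v\|_2$.*

*(v) For fixed matrices or scalars $W_t$ with $\|W_t\|_F\le1$, and simultaneously for all symmetric $B$,*

$$
\Big\|n^{-1}\sum_t\langle B,N_t\rangle W_t\Big\|_F\lesssim\ell\vartheta\|B\|_* .
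$$

*(vi) Under Assumption 3, all matrices in $\mathcal G$ are well conditioned, with constants depending also on $b$.*

*Proof.* (i) For a unit vector $u$, the Gaussian vector $(u^\top z_t)_t$ has bounded covariance and bounded mean entries. Apply Proposition 2(i) and (ii) to the linear and quadratic parts of $\sum v_t(u^\top z_t)^2$, and take a union bound over a $\frac14$-net of the sphere. With probability at least $1-2e^{-x}$, the norm in (i) is at most $C\{\sqrt{(d+x)/n}+(d+x)/n\}$. This proves (i). It also shows that the $L^k$ norm of this random variable is $O(\vartheta)$ for $k\le d$.

(ii) Apply the same two inequalities to the vector $(z_s,z_t)$.

(iii) For $T\subset\{1,\dots,n\}$, bound the matrix $(z_t)_{t\in T}$ using nets on the spheres of $\mathbb R^q$ and $\mathbb R^T$. A union bound over the at most $n^{|T|}$ sets of each size gives

$$
\Big\|\sum_{t\in T}Z_t\Big\|\le C_1(d+|T|\ell)\quad\text{for all }T .
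$$

Singletons give the first claim. By the spectral decomposition of $B$,

$$
\sum_{t\in T}|\langle B,Z_t\rangle|\le C_1\|B\|_*(d+|T|\ell).
$$

Let $T$ be the set on which the summand exceeds $2C_1\ell\|B\|_*$. The sum over this set is then at most $2C_1d\|B\|_*$, which gives the splitting.

(iv) Truncate the series in Lemma 1 after $L=\lceil C\ell\rceil$ terms, and let $\widetilde N_t$ be the resulting centered matrices. Outside an event of probability $O(n^{-10})$, we have $\|N_t-\widetilde N_t\|_F\le1$ and $\|\widetilde N_t\|_F\le Cd$ for all $t$. Also $\mathbb E\langle B,\widetilde N_t\rangle^2\lesssim\|B\|_F^2$.

The $\widetilde N_t$ are independent within each residue class modulo $L$. In each class, apply Proposition 2(iii) to

$$
\operatorname{vec}(\widetilde N_t)\operatorname{vec}(\widetilde N_t)^\top\,\mathbb 1\{\|\widetilde N_t\|_F\le Cd\}.
$$

The sum has norm $O(n/L+d^2\ell)$. Adding the $L$ classes gives the first bound. The second is its dual.

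(v) Let $\mathsf g$ have independent standard Gaussian entries. Since $\|W\|_F=\sqrt{\pi/2}\,\mathbb E_{\mathsf g}|\langle\mathsf g,W\rangle|$, the left side is at most

$$
C\|B\|_*\,\mathbb E_{\mathsf g}\Big\|n^{-1}\sum_t\langle\mathsf g,W_t\rangle N_t\Big\| .
$$

By Minkowski's inequality and the moment bound in (i), the last expectation has $L^{10\ell}$ norm at most $C\vartheta\,\mathbb E_{\mathsf g}\max_t|\langle\mathsf g,W_t\rangle|\lesssim\vartheta\sqrt\ell$. Markov's inequality finishes the proof.

(vi) The upper bound follows from $G\preceq b\widehat G$ and (i). For the lower bound, note that a Gaussian variable with second moment at least $c$ lies in $[-\tau,\tau]$ with probability $O(\tau)$. Proposition 2(i) and a $1/n$-net therefore give, for a fixed $\tau$,

$$
\sup_{|u|=1}n^{-1}\sum_t(\tau-|u^\top z_t|)_+\le C\tau^2+C\vartheta\sqrt\ell .
$$

Take $\tau=1/(4Cb)$. By (A1), $\vartheta\sqrt\ell\lesssim\varepsilon$. Hence $n^{-1}\sum\omega_t|u^\top z_t|\ge\tau/2$, and Jensen's inequality gives $u^\top Gu\ge\tau^2/4$. ∎

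Let $\sigma$ be a uniform labelling and $u=2\sigma-1$. With joint probability at least $1-Ce^{-cd}$ over $\sigma$ and the data,

$$
|\bar u|\le\vartheta,\qquad \min_{i,j}f_{ij}(\sigma)\ge\tfrac15,\qquad \Big\|n^{-1}\sum_tu_tZ_t\Big\|\lesssim\vartheta . \tag{A3}
$$

The first two bounds follow from the bounded differences inequality. For the third, use Lemma 2(i) for $N_t$, and Hoeffding's inequality with a net for $\mathbb EZ_t$.

### A1.2 Expectation (E-) step

**Lemma 3.** *Suppose that all entries of $P$ are at least $\alpha>0$. Write $w(P,h)$ and $f(P,h)$ for the output of the E-step, and $\Xi$ for the covariance matrix of $\xi$ under $Q_{P,0}$. With constants depending on $\alpha$, the following hold.*

*(i) Given all other coordinates, the odds of $\xi_t=1$ lie in $[\alpha^2e^{h_t},\alpha^{-2}e^{h_t}]$.*

*(ii) The matrix $\Xi$ has bounded absolute row sums. The map $h\mapsto w$ is $C$-Lipschitz in $\|\cdot\|_1$ and in $\|\cdot\|_2$. Each $f_{ij}$ is $C$-Lipschitz in $\|\cdot\|_1$.*

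*(iii) If $h=h'+h''$ and $y=w(P,h)-w(P,0)$, then*

$$
\|y\|_2^2+\|y-\Xi h\|_1\lesssim\|h'\|_2^2+\|h''\|_1 .
$$

*(iv) If $c\le|g_t|\le1$ for all $t$, then $(g,\Xi g)\gtrsim1$. For every $a>0$, we also have $(g,w(P,ag)-w(P,0))\gtrsim\min(a,1)$.*

*(v) The vector $w(P,0)$ is within $C/n$ of a constant vector in $\|\cdot\|_1$. The updated transition matrix differs from $P$ by $O(\|h\|_1)$.*

*Proof.* Part (i) follows from the product form of $Q_{P,h}$.

For every $h$, this distribution is a binary Markov chain. Each adjacent pair has odds ratio $\alpha_{00}\alpha_{11}/(\alpha_{01}\alpha_{10})\in[\alpha^2,\alpha^{-2}]$. The regression slope of either member of the pair on the other is thus at most $1-\alpha$ in absolute value. Conditional expectations given a binary variable are affine, so slopes multiply along the chain.

It follows that $|\operatorname{Cov}(\xi_s,\xi_t)|\le(1-\alpha)^{|t-s|}$. The same bound holds, up to a constant, with an indicator of $(\xi_{t-1},\xi_t)$ in place of $\xi_t$. These covariances are the derivatives of the smoothed probabilities with respect to $h_s$. This proves (ii).

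For $t_1\le t_2\le t_3$, conditioning on $\xi_{t_2}$ bounds the third joint central moment by $(1-\alpha)^{t_3-t_1}$. These moments are the second derivatives of $w$. Taylor's formula gives

$$
\|w(P,h')-w(P,0)-\Xi h'\|_1\lesssim\|h'\|_2^2 .
$$

Adding $h''$ changes $w$ by $O(\|h''\|_1)$ in $\|\cdot\|_1$. The squared $\|\cdot\|_2$ norm of that change is no larger, because $0\le w_t\le1$. This proves (iii).

The derivative of $a\mapsto(g,w(P,ag))$ is $n^{-1}\operatorname{Var}(\sum g_t\xi_t)\ge0$. For $a\le1$, condition on the even coordinates. The odd ones are then independent, with variances bounded below by (i). This proves (iv).

For $h=0$ the chain has transition matrix $P$, so its marginals converge geometrically and the update returns $P$ exactly. Part (v) now follows from (ii). ∎

### A1.3 Maximization (M-) step

For $G\succ0$, put

$$
\Pi=G_{yx}G_{xx}^{-1},\qquad \Omega=(G_{yy}-\Pi G_{xy})^{-1},\qquad J=[-\Pi,\ I],
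$$

$$
E=\operatorname{diag}(G_{xx}^{-1},0),\qquad F=F(G)=G^{-1}-E=J^\top\Omega J .
$$

If $G$ is a weighted average of the $Z_t$, the corresponding fit has coefficients $\Phi^{(0)}+\Pi$ and precision matrix $\Omega$. Let $\phi_t(G)$ be its density at observation $t$.

The function $\psi(G)=\log\det G-\log\det G_{xx}$ has gradient $F$, and $\langle F,G\rangle=d$. Therefore

$$
-2\log\phi_t(G)=\text{const}+\psi(G)+\langle F,Z_t-G\rangle .
$$

The negative Hessian of $\psi$ is the operator $H_GV=G^{-1}VG^{-1}-EVE$ on symmetric matrices. Its bilinear form is

$$
H_G[V,W]=\operatorname{tr}\{FV(F+2E)W\}.
$$

Differentiating along $G_\tau=G_0+\tau V$, where $V=G_1-G_0$, gives the exact identity

$$
\log\frac{\phi_t(G_1)}{\phi_t(G_0)}=\frac12\int_0^1H_{G_\tau}[V,Z_t-G_\tau]\,d\tau
=\frac12\int_0^1H_{G_\tau}[V,\mathbb EZ_t-G_\tau]\,d\tau+\langle B,N_t\rangle, \tag{A4}
$$

where $B=\frac12\int_0^1H_{G_\tau}V\,d\tau=\frac12\{F(G_0)-F(G_1)\}$.

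For well-conditioned $G$ and $G'$, the operator $H_G$ is positive semidefinite and bounded in all three matrix norms. Moreover,

$$
H_G[W,W]\asymp\|JW\|_F^2,\qquad \|H_GW\|_F^2\lesssim H_G[W,W],\qquad \|(H_G-H_{G'})V\|_*\lesssim\|G-G'\|\,\|V\|_* . \tag{A5}
$$

The first relation uses $G^{-1}\preceq F+2E\preceq2G^{-1}$.

For weights $w$, the M-step uses

$$
G_1(w)=\frac{\sum_tw_tZ_t}{n\bar w},\qquad G_0(w)=\frac{\sum_t(1-w_t)Z_t}{n(1-\bar w)} .
$$

Write $h(w)$ for the resulting sequence (A4). In this case,

$$
V=\frac{\sum_t(w_t-\bar w)Z_t}{n\bar w(1-\bar w)},\qquad G_\tau=\widehat G+(\tau-\bar w)V . \tag{A6}
$$

For the rest of this subsection, impose Assumptions 2 and 3 and the events in Lemma 2(iii), (iv) and (vi). Suppose that $\kappa/2\le\bar S\le1-\kappa/2$, and put $g=S-\bar S$.

Let $X=\operatorname{diag}(1,\Gamma^{(0)})$, $X_t=\mathbb Ex_tx_t^\top$ and $T_m=[I,\ mD^\top]^\top$. Then

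$$
Z_t=\operatorname{diag}(X,\Sigma^{(0)})+S_tU+R_t+N_t, \tag{A7}
$$

where

$$
U=\begin{pmatrix}0&XD^\top\\ DX&DXD^\top+\Sigma^{(1)}-\Sigma^{(0)}\end{pmatrix},\qquad R_t=T_{S_t}(X_t-X)T_{S_t}^\top .
$$

The matrix $U$ carries the current regime, and $R_t$ carries the past regimes. By (A2) and the boundedness of the means,

$$
\|U\|_F+\|R_t\|_F\lesssim\sqrt\Delta,\qquad \|D(X_t-X)\|_F\le\eta+C .
$$

Define the seminorm $|W|_H=\sup H_G[W,W]^{1/2}$, with the supremum over $G\in\mathcal G\cup\{G^\star\}$. It satisfies $|W|_H\lesssim\|W\|_F$.

**Lemma 4.** *Uniformly over $G\in\mathcal G\cup\{G^\star\}$, we have $H_G[U,U]\asymp\Delta$. Moreover, $\max_t|R_t|_H\lesssim\varepsilon\sqrt\Delta$.*

*Proof.* We have

$$
JU=\big[DX,\ (D-\Pi)XD^\top+\Sigma^{(1)}-\Sigma^{(0)}\big].
$$

The matrix $X$ is well conditioned, and $\|D\|+\|\Pi\|\le C$. The first block gives $\|D\|_F\lesssim\|JU\|_F$. The second then gives $\|\Sigma^{(1)}-\Sigma^{(0)}\|_F\lesssim\|JU\|_F$. The first claim follows from (A5).

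Let $G$ have weights $\omega$, and put $\lambda=(\omega,S)$. By Lemma 2(iv), up to a Frobenius error $O(\sqrt\gamma)$,

$$
G_{yx}-\lambda DG_{xx}=n^{-1}\sum_t\omega_t(S_t-\lambda)D(X_t-X).
$$

For $G^\star$ the identity is exact, with $\omega=1$. Hence $\|\Pi-\lambda D\|_F\lesssim\eta+\sqrt\gamma$. Since

$$
JR_t=\{(S_t-\lambda)D-(\Pi-\lambda D)\}(X_t-X)T_{S_t}^\top,
$$

we get $\|JR_t\|_F\lesssim\eta+\sqrt\gamma\lesssim\varepsilon\sqrt\Delta$. ∎

Define the linear map $\mathcal W(y)=n^{-1}\sum(y_t-\bar y)(R_t+N_t)$. It vanishes on constant vectors. Lemmas 2 and 4 give

$$
|\mathcal W(y)|_H\lesssim\min\{\varepsilon\sqrt\Delta\,\|y\|_2,\ d\,\|y\|_1\}. \tag{A8}
$$

**Lemma 5.** *There is $c_1>0$ with the following property. Let $w\in[0,1]^n$ satisfy $1/b\le\bar w\le1-1/b$ and $(w,g)>0$. Then there are $a\asymp\Delta\,(w,g)$ and $\lambda$ with*

$$
c_1\le\lambda\le1-c_1,\qquad |\lambda-\bar S|\le a/(c_1\Delta), \tag{A9}
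$$

*such that, with $B$ as in (A4),*

$$
\|h(w)-a(S-\lambda)-\mathcal N(B)\|_\infty+\|\mathcal N(B)\|_2\lesssim\varepsilon a+\sqrt\Delta\,|\mathcal W(w)|_H .
$$

*Proof.* By (A6) and (A7), $V=\beta U+W$, where

$$
\beta=\frac{(w,g)}{\bar w(1-\bar w)},\qquad W=\frac{\mathcal W(w)}{\bar w(1-\bar w)} .
$$

Each $G_\tau$ lies in $\mathcal G$. Let $\lambda_\tau\in[0,1]$ be the average of $S$ under its weights. This is an affine function of $\tau$ with slope $\beta$, and $\lambda_{\bar w}=\bar S$. By Lemmas 2(iv) and 4,

$$
|\mathbb EZ_t-G_\tau-(S_t-\lambda_\tau)U|_H\lesssim\varepsilon\sqrt\Delta .
$$

Put $a=\frac\beta2\int_0^1H_{G_\tau}[U,U]\,d\tau$. Let $\lambda$ be the average of $\lambda_\tau$ with weights proportional to $H_{G_\tau}[U,U]$.

By Cauchy–Schwarz, the last integral term in (A4) equals

$$
a(S_t-\lambda)+O\big(\sqrt\Delta\,|W|_H+\varepsilon\sqrt\Delta\,|V|_H\big).
$$

By Lemma 2(iv) and (A5), $\|\mathcal N(B)\|_2\lesssim\sqrt\gamma\,|V|_H$. Since $|V|_H\lesssim\beta\sqrt\Delta+|W|_H$, the error bound follows.

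Finally, $|\lambda-\bar S|\le\beta$. The weights defining $\lambda$ have bounded ratios, so $\lambda\gtrsim\int_0^1\lambda_\tau d\tau\ge\bar S/2$. The same argument applies to $1-\lambda$. ∎

### A1.4 Fixed points

**Lemma 6.** *Let $\sigma$ be a labelling such that $\min f_{ij}(\sigma)\ge c$ and both $G_m(\sigma)$ are well conditioned. Suppose that $\max_t|z_t|^2\lesssim n$ and that*

$$
(2\sigma_t-1)h_t(\sigma)\ge\mu\ge\ell^2\qquad\text{for all }t .
$$

*For large $n$, there is a strict local maximizer $\theta_\sigma$ of $l_n$ with the following property. If $(w^k,f^k)$ is within $2n^{-2}$ of $(\sigma,f(\sigma))$ in every coordinate, then EM converges to $\theta_\sigma$. All later weights, and the parameters computed from them, are within $e^{-\mu/2}$ of $\sigma$ and $\mathcal M(\sigma)$ in every coordinate.*

*Proof.* Let $\mathcal B$ be the closed convex set of pairs $(w,f)$ within $2n^{-2}$ of $(\sigma,f(\sigma))$, with $w\in[0,1]^n$. Since $\widehat G$ is bounded, $\|G_m(w)-G_m(w')\|\lesssim\|w-w'\|_\infty$ on $\mathcal B$. Thus $\mathcal M$ is $C$-Lipschitz in the maximum norm. By (A4), $h$ is $Cn$-Lipschitz.

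All the margins $(2\sigma_t-1)h_t$ therefore exceed $\mu-1$ on $\mathcal B$. By Lemma 3(i), the next smoothing distribution satisfies $Q(\xi\ne\sigma)\le Cne^{-\mu}$. In particular, the iteration maps $\mathcal B$ into itself.

A derivative of an output coordinate with respect to $h_s$ or $\log\alpha_{ij}$ is a covariance between statistics bounded by $1$ and $n$. It is therefore $O(n^2e^{-\mu})$. The iteration has Lipschitz constant $O(n^4e^{-\mu})<1/2$ on $\mathcal B$. The contraction theorem gives a fixed point, with corresponding parameter $\theta_\sigma$, and the stated convergence and bounds follow.

By continuity, every parameter near $\theta_\sigma$ has its E-step output in $\mathcal B$, so EM started there converges to $\theta_\sigma$. The M-step has a unique maximizer. Hence EM strictly increases $l_n$ at every point that is not fixed. It follows that $\theta_\sigma$ is a strict local maximizer. ∎

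## A2 Proofs of the theorems

### A2.1 Proof of Theorems 1 and 2

Write $w^0=(1+u)/2$, and define a scale $r$ as follows.

- For identical regimes, $u_t=\rho^t$ with $\rho=2\delta$, and $r=1/n$.
- For random labels, the $u_t$ are independent signs, and $r=n^{-1/2}$.

Let $(P^k,h^k)$ be the transition matrix and log-density ratios of $\theta^k$. In the first case $P^1=P^0$. In the second, (A3) shows that the entries of $P^1$ are at least $1/5$. In both cases $P^1$ is independent of the innovations, and its entries are at least $2\alpha_0$ for a constant $\alpha_0>0$. Put

$$
\alpha_1=\kappa^2\alpha_0^4/16,\qquad b=1/\alpha_1 .
$$

By (A1) in the first case and (2) in the second,

$$
(\ell dr)^2\lesssim\varepsilon\Delta r,\qquad \ell dr\lesssim\varepsilon . \tag{A10}
$$

We apply Lemma 2 to $O(n^2)$ objects that are fixed given $u$ and the regime path. The total failure probability is $O(n^{-7})$. We impose these events, and those below, for both labellings of the true regimes.

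**Step 1: the starting weights are correlated with the regimes.** The chain of pairs $(S_{t-1},S_t)$ satisfies a Doeblin condition. Its empirical frequencies thus deviate from their stationary values by more than $x\ge C/n$ with probability at most $Ce^{-cnx^2}$ (Glynn and Ormoneit, 2002). With probability at least $1-n^{-2}$, the deviations are $O(\sqrt{\ell/n})$, and so

$$
f_{ij}(S)\ge\kappa^2/2,\qquad \kappa/2\le\bar S\le1-\kappa/2 .
$$

We claim that $|(u,g)|\asymp r$ outside a further event of probability $\zeta/4$. For random labels, this follows from the Berry–Esseen theorem.

For identical regimes,

$$
n(u,g)=\sum_t\rho^tS_t-\bar S\sum_t\rho^t .
$$

This quantity is bounded, and its second term is within $O(\sqrt{\ell/n})$ of a constant. Choose $j\ge2$ with $\rho^j\le1/3$, and condition on all states except $S_j,S_{2j},\dots,S_{kj}$. These $k$ states are conditionally independent, and each value has probability at most $1-\kappa^2/2$. The $2^k$ possible values of $\sum\rho^tS_t$ are at least $\rho^{kj}/2$ apart. Every shorter interval therefore has probability at most $(1-\kappa^2/2)^k$. A large constant $k$ proves the claim.

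If $\delta\le\kappa/8$, no further exceptional event is needed, because

$$
n|(u,g)|\ge\rho\{\kappa/2-\rho/(1-\rho)\}\ge\rho\kappa/6 .
$$

We now label the true regimes so that $(u,g)>0$.

**Step 2: the first update.** By (A6),

$$
V=\frac{2}{1-\bar u^2}\,\frac1n\sum_su_s(Z_s-\widehat G). \tag{A11}
$$

For identical regimes, $\|V\|_*\lesssim d/n$. For random labels, (A3) gives $\|V\|\lesssim\vartheta$, and hence $\|V\|_*\lesssim d\vartheta$. In both cases, (A1), (2) where applicable, and Lemma 2(i) give

$$
\|G_\tau-G^\star\|\lesssim\vartheta,\qquad \ell\vartheta\,(\|V\|_*+\|B\|_*)\lesssim\varepsilon\Delta r . \tag{A12}
$$

By (A4) and (A5), uniformly in $t$,

$$
h_t^1=\tfrac12H_{G^\star}[V,\mathbb EZ_t-G^\star]+\langle B,N_t\rangle+O(\varepsilon\Delta r).
$$

We have $\|\mathbb EZ_t-G^\star\|_F\lesssim\sqrt\Delta$. Lemma 2(ii) therefore gives

$$
|H_{G^\star}[N_s,\mathbb EZ_t-G^\star]|\lesssim\ell\sqrt\Delta\lesssim\varepsilon\Delta\qquad\text{for all }s,t .
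$$

Together with (A7) and Lemma 4, this yields

$$
H_{G^\star}[Z_s-\widehat G,\mathbb EZ_t-G^\star]=H_{G^\star}[U,U]\,g_sg_t+\epsilon_{st},\qquad |\epsilon_{st}|\lesssim\varepsilon\Delta .
$$

The sequence $(n^{-1}\sum_su_s\epsilon_{st})_t$ has $\|\cdot\|_2$ norm $O(\varepsilon\Delta r)$. For identical regimes this is immediate. For random labels, take the second moment over $u$ and use Markov's inequality, at a total cost of $\zeta/4$ in probability. We conclude that

$$
\|h^1-a_1g-\mathcal N(B)\|_2\lesssim\varepsilon\Delta r,\qquad a_1\asymp\Delta r . \tag{A13}
$$

We also have a splitting

$$
h^1=h'+h'',\qquad \|h'\|_2^2+\|h''\|_1\lesssim(\ell dr)^2 . \tag{A14}
$$

For identical regimes, (A4) gives $h_t^1=\langle B,Z_t\rangle+O(d/n)$ with $\|B\|_*\lesssim d/n$, so Lemma 2(iii) applies.

For random labels, take $h''=0$. The second moment over $u$ of $\|n^{-1}\sum u_s(Z_s-\widehat G)\|_F$ is $O(d^2/n)$. At a cost of $\zeta/4$ in probability, $\|B\|_F\lesssim\|V\|_F\lesssim dr$. Condition (2) forces $d\le\sqrt n$, so $\gamma\le2\ell^2$. Now (A14) follows from (A13) and Lemma 2(iv).

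**Step 3: the second update averages out the noise.** The noise $\mathcal N(B)$ in (A13) can be much larger than the signal $a_1g$. We show that it is negligible after one more update.

Call $h$ *aligned with amplitude $a>0$* if

$$
\|h-a(S-\lambda)\|_2\le\sqrt\varepsilon\,a
$$

for some $\lambda$ satisfying (A9).

Put $y=w^1-w(P^1,0)$. Lemma 3(iii), (A10), (A13) and (A14) give

$$
\|y\|_2\lesssim\ell dr,\qquad y=a_1\Xi g+\Xi\mathcal N(B)+y',\qquad \|y'\|_1\lesssim\varepsilon\Delta r .
$$

Apply Lemma 2(v) to the bounded scalars $(\Xi g)_t$. Apply it also to the matrices $\sum_s\Xi_{ts}(R_s-\bar R)$, whose Frobenius norms are $O(\sqrt\Delta)$. Since $\Xi$ is symmetric, (A12) yields

$$
|(\Xi\mathcal N(B),g)|\lesssim\varepsilon\Delta r,\qquad
\Big\|n^{-1}\sum_t(\Xi\mathcal N(B))_t(R_t-\bar R)\Big\|_F\lesssim\varepsilon\Delta^{3/2}r .
$$

By the first bound and Lemma 3(iv) and (v), $(w^1,g)\asymp\Delta r$.

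We next bound the four contributions to $|\mathcal W(w^1)|_H$.

- The vector $w(P^1,0)$ contributes $O(d/n)$, by (A8) and Lemma 3(v).
- The terms $N_t$ weighted by $y$ contribute $O(\sqrt\gamma\,\ell dr)$, by Lemma 2(iv).
- The terms $R_t$ weighted by $a_1\Xi g+y'$ contribute $O(\varepsilon\sqrt\Delta\cdot\Delta r)$, by Lemma 4.
- The terms $R_t$ weighted by $\Xi\mathcal N(B)$ are controlled by the last display.

By (A1), the total is $O(\varepsilon\Delta^{3/2}r)$. Also $\bar w^1\in[\alpha_0,1-\alpha_0]$, because $\|y\|_1\lesssim\varepsilon$.

Lemma 5 now shows that $h^2$ is aligned with amplitude $a_2\asymp\Delta^2r$. In particular, $a_2\ge\Delta/n$. Since $\|h^1\|_1\lesssim\varepsilon$, Lemma 3(v) gives $P^2=P^1+O(\varepsilon)$.

**Step 4: alignment persists and the amplitude grows.** Suppose that $h$ is aligned with amplitude $a$. By Chebyshev's inequality,

$$
(2S_t-1)h_t\ge c_1a/2\quad\text{outside a fraction }O(\varepsilon)\text{ of the times}. \tag{A15}
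$$

Suppose also that the entries of $P$ are at least $\alpha_0$. For each $(i,j)$, at least $n\kappa^2/4$ pairs $(t-1,t)$ have true states $(i,j)$ and satisfy (A15) at both times. By Lemma 3(i), each such pair has smoothed probability at least $(\alpha_0^2/2)^2$ of being $(i,j)$. Hence $f_{ij}\ge\alpha_1$. The next transition matrix therefore has entries at least $\alpha_1$, and $\bar w\in[1/b,1-1/b]$.

Now let $\Delta/n\le a\le\varepsilon^{-1/4}$. Put $a_\wedge=\min(a,1)$, which is at least $\Delta/n$, and let $y=w(P,h)-w(P,0)$. By (A9) and (A1),

$$
\|h-ag\|_2\le2\sqrt\varepsilon\,a\le2\varepsilon^{1/4}a_\wedge .
$$

Lemma 3(ii) and (iv) give $\|y\|_2\lesssim a_\wedge$ and $(y,g)\asymp a_\wedge$. By Lemma 3(v), (A8) and (A1),

$$
(w,g)\asymp a_\wedge,\qquad |\mathcal W(w)|_H\lesssim\varepsilon\sqrt\Delta\,a_\wedge+d/n\lesssim\varepsilon\sqrt\Delta\,a_\wedge .
$$

By Lemma 5, the next sequence $h(w)$ has amplitude of order $\Delta a_\wedge$ and relative error at most $C\varepsilon\le\sqrt\varepsilon$. It is thus aligned, with constants that do not depend on the iteration.

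While $a_k<\varepsilon$, the amplitude at least doubles at each step, and $P^{k+1}=P^k+O(a_k)$. The total change in $P$ is $O(\varepsilon)$, so its entries stay above $\alpha_0$. Within $O(\ell)$ iterations, $a_k\ge\varepsilon$. Since $\Delta\gtrsim\varepsilon^{-3}$, at most one further iteration gives $a_k>\varepsilon^{-1/4}$, with the entries of $P^k$ at least $\alpha_1$. At that point (A15) and Lemma 3(i) give

$$
\|w^k-S\|_2\le C\sqrt\varepsilon+Ce^{-c_1a_k/2}\le\varepsilon^{1/4}.
$$

**Step 5: exact recovery.** We first show that

$$
(2S_t-1)h_t(S)\ge c_2\Delta\qquad\text{for all }t . \tag{A16}
$$

Apply Lemma 5 with $w=S$. By (A8), it is enough to prove that $\|\mathcal N(B)\|_\infty\lesssim\varepsilon\Delta$, where $B=\frac12\{F(G_0(S))-F(G_1(S))\}$.

Let $B^\star$ be the same expression with $\mathbb EG_m(S)$ in place of $G_m(S)$. By Lemma 2(i), $\|B-B^\star\|\lesssim\vartheta$. By (A7), $\|B^\star\|_F\lesssim\sqrt\Delta$. Since $\|N_t\|_*\lesssim d$, Lemma 2(ii) gives

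$$
|\langle B,N_t\rangle|\lesssim\vartheta d+\ell\sqrt\Delta\lesssim\varepsilon\Delta .
$$

This proves (A16).

Now let $(w,f)$ be an E-step output with $\chi=\|w-S\|_2\le\varepsilon^{1/4}$. Then $|f_{ij}-f_{ij}(S)|\le2\chi$, so $f_{ij}\ge\alpha_1$. By (A7) and Lemma 2(iv),

$$
\|G_m(w)-G_m(S)\|_F\lesssim\sqrt\Delta\,\chi,\qquad \sup_{G\in\mathcal G}\|\mathbb EZ_t-G\|_F\lesssim\sqrt\Delta .
$$

Apply (A4) on the segment from $G_m(S)$ to $G_m(w)$, for each $m$. This gives $h(w)-h(S)=h'+h''$, where

$$
\|h'\|_\infty\lesssim\Delta\chi,\qquad \|h''\|_2\lesssim\sqrt{\gamma\Delta}\,\chi\lesssim\varepsilon\Delta\chi .
$$

By (A16), the margin of $h(w)$ is at least $c_2\Delta/2$ outside a fraction $O(\varepsilon^2\chi^2)$ of the times. Lemma 3(i) bounds the next value of $\chi$ by

$$
C\varepsilon\chi+Ce^{-c_2\Delta/2}\le\chi/2+n^{-4}.
$$

After $O(\ell)$ further iterations, $\|w-S\|_\infty\le n^{-2}$ and $|f_{ij}-f_{ij}(S)|\le2n^{-2}$. Lemma 6, with $\sigma=S$ and $\mu=c_2\Delta$, completes the proof. The exceptional probabilities add up to at most $\zeta$, and to at most $1/n$ in the last case of Theorem 1. ∎

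### A2.2 Proof of Theorem 3

We use only parts (i)–(iii) of Lemma 2. The hypotheses give

$$
\vartheta\le\sqrt\varepsilon,\qquad \ell/\sqrt d\le\sqrt\varepsilon,\qquad \|D\|_F\lesssim\sqrt{\varepsilon d}.
$$

By Fubini's theorem and Markov's inequality, the data have the following property with probability at least $1-Ce^{-cd}$: all but a fraction $Ce^{-cd}$ of the labellings satisfy (A3). Fix such a labelling $\sigma$ and put $u=2\sigma-1$.

**Step 1: linearization.** By (A11), $\|V\|\lesssim\vartheta$. Thus every $G_\tau$ is within $O(\vartheta)$ of $G^\star$ and is well conditioned. Put

$$
\varphi_t(x)=H_{\widehat G+xV}[V,\,Z_t-\widehat G-xV],\qquad |x|\le1 .
$$

By (A4) and (A6), $h_t(\sigma)=\frac12\int_0^1\varphi_t(\tau-\bar\sigma)\,d\tau$.

Each term in the $j$-th derivative of $\varphi_t$ is the trace of a product of bounded matrices, $j+1$ factors $V$ and at most one factor $Z_t$. Hence $|\varphi_t'|\lesssim d\vartheta^2$ and $|\varphi_t''|\lesssim d\vartheta^3$. Also $\int_0^1(\tau-\bar\sigma)\,d\tau=-\bar u/2=O(\vartheta)$. Taylor's formula gives

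$$
h_t(\sigma)=\frac{1}{n(1-\bar u^2)}\sum_su_sk_{st}+O(\vartheta d^2/n),\qquad k_{st}=H_{\widehat G}[Z_s-\widehat G,Z_t-\widehat G]. \tag{A17}
$$

The kernel $k_{st}$ does not depend on $\sigma$.

**Step 2: the kernel.** Since $H_GG=F(G)$,

$$
k_{st}=H_{G^\star}[Z_s,Z_t]+\langle B_t,Z_s\rangle+O(d),\qquad B_t=(H_{\widehat G}-H_{G^\star})Z_t .
$$

By (A5), $\|B_t\|_*\lesssim\vartheta d$. Lemma 2(iii) splits $\langle B_t,Z_s\rangle$ into a part of size $O(\ell d)$ and a part whose absolute sum over $s$ is $O(\vartheta d^2)$.

Evaluate $E,F,J,\Pi,\Omega$ at $G^\star$. Then

$$
H_{G^\star}[Z_s,Z_t]=(z_s^\top Fz_t)\,\{z_s^\top(F+2E)z_t\}.
$$

By Lemma 2(ii), each factor is within $C\ell\sqrt d$ of its mean. By Lemma 1, the mean of the second factor is $O(de^{-c|t-s|}+1)$.

For the first factor, note that

$$
Jz_t=(S_tD-\Pi)x_t+(\Sigma^{(S_t)})^{1/2}e_t .
$$

Since $G^\star_{yx}=n^{-1}\sum S_tD\,\mathbb Ex_tx_t^\top$, we have $\|\Pi\|_F\lesssim\|D\|_F$. It follows that $\|S_tD-\Pi\|_*\lesssim\sqrt\varepsilon\,d$. For $s<t$, the innovation $e_t$ is independent of $z_s$, and therefore

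$$
|\mathbb Ez_s^\top Fz_t|=\big|\operatorname{tr}\{\Omega(S_tD-\Pi)\,\mathbb E(x_tz_s^\top)\,J^\top\}\big|\lesssim\sqrt\varepsilon\,de^{-c|t-s|}+1 .
$$

On the diagonal, $\mathbb Ez_t^\top Fz_t\ge\operatorname{tr}(\Omega\Sigma^{(S_t)})\gtrsim d$, and the second factor is at least the first.

Combining these estimates gives $k_{tt}\ge c_3d^2$ for all $t$. For $s\ne t$, it gives a splitting $k_{st}=k_{st}'+k_{st}''$, independent of $\sigma$, with

$$
|k_{st}'|\lesssim\ell^2d,\qquad \sum_{s\ne t}|k_{st}''|\lesssim\sqrt\varepsilon\,d^2 .
$$

**Step 3: each observation keeps its label.** Given the data, Hoeffding's inequality shows that

$$
\max_t\Big|\sum_{s\ne t}u_sk_{st}'\Big|\le c_3d^2/4
$$

for all but a fraction $2n\exp\{-cd^2/(n\ell^4)\}$ of the labellings. Since $\ell^2\le d^2/(n\ell^4)\le d$, a smaller $c$ absorbs both the factor $2n$ and the earlier exceptional fraction $Ce^{-cd}$.

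For every remaining labelling, (A17) gives

$$
(2\sigma_t-1)h_t(\sigma)\ge\frac{c_3d^2}{2n}\qquad\text{for all }t .
$$

Lemma 6, with $\mu=c_3d^2/(2n)\ge\ell^2$, proves (i) and (ii). The limiting matrices $G_m$ are well conditioned, and so are their Schur complements, which are the fitted covariances. The limiting pair frequencies are at least $1/6$. This proves (iii). ∎
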